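# High-Dimensional Regression as a Normal Means Problem: Average Coverage and an Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logit, quantile and other regressions with a convex Lipschitz loss, with $n$ observations and $p$ coefficients. The model may be misspecified, and $p$ may exceed $n$. We assume bounded second moments, a coefficient vector of bounded norm, a Lipschitz conditional mean score, and an identification condition. The covariate distribution is either known and otherwise arbitrary, or unknown with slightly more than two moments. We turn the data into a vector that follows the homoskedastic normal means model, up to a vanishing total variation error, with means that are close to the rescaled coefficients on average. Consequently, after holding out a vanishing fraction of the sample, any estimator can be given intervals with asymptotic average coverage that exceed the oracle length by $o(p^{-1/2})$. This holds whenever $p/n$ grows more slowly than every iterated logarithm of $p$. For logit and median regression with a known covariate distribution, that condition is also necessary.

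## 1 Introduction

Many applications involve about as many parameters as observations. Examples are teacher effects measured on a few students each, place effects measured on a few movers, and regressions with many controls. Researchers estimate such models by shrinkage, and the resulting bias is as large as the sampling error.

Armstrong, Kolesár and Plagborg-Møller (2022, henceforth AKP) show how to report intervals around a shrinkage estimator. They ask that a fraction $1-\alpha$ of the intervals cover, and they learn the required critical value from the data. Their main results start from preliminary estimates that are approximately unbiased and normal. Such estimates are not readily available when the number of observations per parameter is bounded, the model is nonlinear, or $p>n$. AKP observe that their idea applies to other estimators if the moments of the bias can be estimated, and they leave those applications open (their Example 6.4).

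This paper determines how far the idea extends in a general regression model. We impose no sparsity, Gaussianity or correct specification, only the bounds and the identification condition in Assumption 3.1. The covariate distribution may be known, in which case fixed effects designs are allowed. It may also be unknown, provided that linear combinations of the covariates have $2+\delta$ bounded moments. There are three results.

First, the normal means model need not be assumed, because it can be constructed (Theorem 4.1). From the data we generate a vector distributed as $N(\sqrt p\,\tilde\theta,\sigma^2I)$, up to a vanishing total variation error. The latent vector $\tilde\theta$ is arbitrarily close to the true coefficient vector $\theta$ in most coordinates. It is the estimate that gradient descent would have produced on a much larger sample.

Second, the intervals of any estimator can be calibrated (Theorem 4.2). We compute a critical value from $o(n)$ held-out observations. It gives average coverage $1-\alpha-o(1)$, and is asymptotically no larger than the smallest critical value chosen by an oracle who knows $\theta$. This holds in particular whenever $p\to\infty$ and $p=O(n)$.

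Third, we find the exact limit of this result for logit and median regression with a known covariate distribution (Theorem 4.3 and Corollary 4.4). Writing $\log_k$ for the $k$-fold logarithm, calibration is feasible if and only if

$$\text{for every }k,\qquad p/n\le\log_k p\quad\text{for all large }n. \tag{1}$$

Thus it is feasible at $p=1000\,n$, but no method achieves it at $p=n\log\log\log n$.

The constants in our construction are far too large for practical use. The third result shows that a tower of exponentials is unavoidable at this level of generality. Our guarantees also concern averages over coefficients, and say nothing about a particular one.

Average coverage goes back to Wahba (1983) and, in its empirical Bayes form, to Morris (1983). Xie (2026) and Kim and Sen (2026) develop nonparametric versions in the normal means model, and Chen, Deb and Ignatiadis (2026) allow approximate normality. Harris and Breheny (2025) propose the criterion for the lasso, supported by a Bayesian argument and simulations. Kong and Valiant (2018) show that the best attainable fit of a linear model, or of a logistic model with Gaussian covariates, can be estimated from $o(p)$ observations. Section 5 discusses further related work.

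Section 2 illustrates the main device. Section 3 gives the model and the procedure, and Section 4 states the results. Section 6 covers least squares and full-sample estimators. The appendices contain the proofs.

## 2 Simple example

Each of $p$ units has $T$ independent potential measurements $Y_{jt}\in\{-1,1\}$ with mean $\mu_j$. Each measurement is observed independently with probability $\rho$. Think of $T$ as large and $\rho T$ as small, so that no central limit theorem applies to a unit's data.

Let $\phi_c$ be the $N(0,c^2)$ density. For real $a$, define the signed measure

$$\nu_a=\tfrac{1+a}{4}\,\delta_2+\tfrac{1-a}{4}\,\delta_{-2}+\tfrac34(1+|z|)^{-4}\,dz .$$

For $|a|\le1$, this is a probability distribution with mean $a$ and second moment $5/2$. Put

$$r_a=\phi_c+\rho^{-1}(\nu_a*\phi_c-\phi_c). \tag{2}$$

**Lemma 2.1.** *There is an absolute constant $c_0$ with the following property. If $0<\rho\le1$, $B\ge1$ and $c\ge c_0(B/\rho)^2$, then $r_a$ is a probability density for every $|a|\le B$.*

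Draw $w_{jt}$ from $r_{Y_{jt}}$ if $Y_{jt}$ is observed, and from $\phi_c$ if it is not. Since $r_a$ is affine in $a$, the density of $w_{jt}$ is

$$\rho\,r_{\mu_j}+(1-\rho)\phi_c=\nu_{\mu_j}*\phi_c. \tag{3}$$

The average $V_j=T^{-1}\sum_tw_{jt}$ therefore has *exactly* the distribution of $\tilde\mu_j+N(0,c^2/T)$. Here $\tilde\mu_j$ is an average of $T$ draws from $\nu_{\mu_j}$, so $E(\tilde\mu_j-\mu_j)^2\le5/(2T)$.

We have obtained a normal means model whose means have the accuracy of all $T$ measurements. The missing data affect only the noise variance. The polynomial tail of $\nu_a$ is what keeps (2) nonnegative.

Two features let us iterate this device. A missing observation contributes pure Gaussian noise. Also, $a$ may lie outside $[-1,1]$, so any bounded unbiased estimate can take the place of $Y_{jt}$.

## 3 Model and implementation

### 3.1 Model

We observe $n$ independent draws of $(X,Y)\sim P$, with $X\in\mathbb R^p$. The loss is convex in the index $s=X'b$, with a known measurable derivative $\psi(y,s)$ that is nondecreasing in $s$ and satisfies $|\psi|\le1$. Logit has $\psi=F(s)-y$, where $F$ is the logistic cdf. Quantile regression at level $t$ has $\psi=1\{y\le s\}-t$. Define

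$$\bar\psi(x,s)=E[\psi(Y,s)\mid X=x],\qquad R(b)=E\int_0^{X'b}\bar\psi(X,s)\,ds .$$

The target $\theta$ minimizes the risk $R$. Its coordinates are typically of order $p^{-1/2}$, so we measure distance by

$$d(b,\theta)=\frac1p\sum_{j=1}^p\min\{1,\sqrt p\,|b_j-\theta_j|\}\le\min\{1,\|b-\theta\|\}.$$

**Assumption 3.1.** *For a constant $K\ge1$:*

1. *$\Sigma=E[XX']\preceq KI$.*
2. *$\bar\psi(x,\cdot)$ is $K$-Lipschitz for every $x$.*
3. *$\theta$ lies in the range of $\Sigma$, $\|\theta\|\le K$, and $R(b)-R(\theta)\ge d(b,\theta)^2/K$ for all $b$ in that range.*

We consider two settings.

- **Known design.** The distribution $P_X$ of $X$ is known. The class $\mathcal P_K$ contains all $P$ satisfying Assumption 3.1.
- **Unknown design.** $P_X$ is unknown. The class $\mathcal P_K$ contains all $P$ satisfying Assumption 3.1 and $\|X'v\|_{L^{2+1/K}}\le K$ for all unit vectors $v$.

In both settings the classes increase with $K$.

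**Remark 3.1 (Identification).** Suppose that $\bar\psi(X,\cdot)$ has slope at least $c_1$ within distance $c_1$ of $X'\theta$, and that

$$E|X'v|\ge c_1\|v\|_1/\sqrt p\quad\text{on the range of }\Sigma. \tag{4}$$

Let $H(x)=c_1\int_0^{|x|}\min\{s,c_1\}\,ds$. Since $\nabla R(\theta)=0$, Jensen's inequality gives

$$R(\theta+v)-R(\theta)\ge EH(X'v)\ge H(E|X'v|)\ge c_1^3\,d(\theta+v,\theta)^2/2,$$

which is the inequality in part 3. For quantile regression, the slope condition is the usual lower bound on the conditional density. For logit, it holds if the fitted probabilities stay away from 0 and 1.

**Remark 3.2 (Designs).** Condition (4) holds in each of the following cases.

- *Dense covariates* with $\lambda_{\min}(\Sigma)$ bounded below and $E|X'v|^3$ bounded above on the unit sphere. This follows from Hölder's inequality.
- *Fixed effects*, $X=\sqrt p\,e_J$ with $J$ uniform. The effect of unit $j$ is $\sqrt p\,\theta_j$.
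- *Movers or paired comparisons*, $X=\sqrt p(e_J-e_{J'})$, where $(J,J')$ is a uniform edge of a regular graph with conductance bounded below. This is the $\ell_1$ form of the conductance bound.

### 3.2 The calibration problem

We hold out $m$ observations. From the others, the researcher computes preliminary intervals $[l_j,u_j]$ and a set $\mathcal S$ of coefficients to report, by any method. A point estimator corresponds to $l_j=u_j=\hat\theta_j$. For $\chi\in\mathbb R$, let

$$CI_j(\chi)=\Big[l_j-\frac{\chi}{\sqrt p},\;u_j+\frac{\chi}{\sqrt p}\Big],\qquad NC(\chi)=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}1\{\theta_j\notin CI_j(\chi)\}.$$

The oracle critical value is $\chi^*=\min\{\chi:NC(\chi)\le\alpha\}$. With $\Delta_j(t)=\max\{\sqrt p\,l_j-t,\;t-\sqrt p\,u_j\}$, interval $j$ fails to cover exactly when $\Delta_j(\sqrt p\,\theta_j)>\chi$.

### 3.3 Baseline implementation

For $\zeta>0$, let $\kappa$ be the density proportional to $(\sin x/x)^4$, rescaled so that $\int|x|\kappa=\zeta$. Its Fourier transform $\hat\kappa$ is continuously differentiable with compact support. Let $\kappa_\tau$ have Fourier transform $\hat\kappa(t)e^{\tau^2t^2/2}$. Then

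$$\kappa_\tau*\phi_\tau=\kappa,\qquad 1\le\|\kappa_\tau\|_1\le\exp\{C_\zeta(1+\tau^2)\}, \tag{5}$$

where the last bound follows from $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$.

The tuning parameters are a number of rounds $L$, a step size $\eta$, a virtual batch size $N\ge2p$, and tolerances $\beta,\zeta$. Put $\rho=\min\{1,m/(2LN)\}$. Start with $V=0\in\mathbb R^p$ and $\sigma=0$, and repeat the following steps $L$ times.

1. For $i\le N$, draw $I_i\sim\text{Bernoulli}(\rho)$. If $I_i=1$, let $(X_i,Y_i)$ be the next unused held-out observation. If $I_i=0$ and the design is known, draw $X_i$ from $P_X$. Lemma A.1 gives retention indicators $T_i$ and a constant $\Lambda$ such that
$$\textstyle\sum_{i\le N}T_iX_iX_i'\preceq\Lambda NI \tag{6}$$
with high probability. Let $O=\{i:I_i=T_i=1\}$.

2. Draw $G'\sim N(0,I_p)$ and set $V^\pm=V\pm\sigma G'$. Put $\tau^2=2\sigma^2\Lambda N/p$. For $i\in O$, let $s_i=X_i'V^+/\sqrt p+\xi_i$. Here $\xi$ is centered Gaussian with covariances $\tau^21\{i=i'\}-2\sigma^2X_i'X_{i'}/p$.

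3. Put $c=c_0(\|\kappa_\tau\|_1/\rho)^2$. For $i\in O$, draw $w_i$ from $r_{\hat\mu_i}$, where $\hat\mu_i=\int\psi(Y_i,s_i-x)\kappa_\tau(x)\,dx$.

4. Draw $\Xi\sim N(0,\Lambda NI-\sum_{i\in O}X_iX_i')$, and update
$$V\leftarrow V^--\frac{\eta\sqrt p}{N}\Big(\sum_{i\in O}X_iw_i+c\,\Xi\Big),\qquad\sigma^2\leftarrow2\sigma^2+\eta^2c^2\Lambda p/N .$$

If the observations run out, or a covariance matrix fails to be positive semidefinite, the round returns $V=0$.

Finally, for a tolerance $\varepsilon$, take the kernel with $\zeta=\varepsilon^2/32$ and compute

$$\widehat{NC}(\chi)=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\int1\{\Delta_j(V_j-x)>\chi\}\,\kappa_\sigma(x)\,dx,$$

$$\hat\chi=\min\{\chi:\widehat{NC}(\chi)\le\alpha+\varepsilon/2\}+\varepsilon/2 .$$

For $\varepsilon<1-\alpha$ the minimum exists, because $\widehat{NC}$ is right-continuous with limits 1 and 0 at $-\infty$ and $+\infty$.

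## 4 Main results

Write $\exp_k$ for the $k$-fold exponential, and put $\gamma=\max\{1,p/m\}$.

### 4.1 Reduction to normal means

**Theorem 4.1.** *Consider either design setting. For every $K\ge1$ and $\varepsilon>0$ there are constants $k$ and $C$, and a choice of tuning parameters, such that the following holds for all $p$ and $m$. The final $\sigma$ is nonrandom and at most $\exp_k(\gamma)$. For every $P\in\mathcal P_K$ there is a random vector $\tilde\theta$ with $E\,d(\tilde\theta,\theta)\le\varepsilon$ and*

$$\mathrm{TV}\big(V,\ \sqrt p\,\tilde\theta+\sigma G\big)\le e^{-m/6}+C/p,$$

*where $G\sim N(0,I_p)$ is independent of $\tilde\theta$. With a known design, the term $C/p$ is absent.*

The approximation concerns the joint law of all $p$ coordinates. In the regime $p\asymp n$, the tolerance $\varepsilon$ can be far smaller than the worst-case error of any estimator of $\theta$. There is no contradiction, because $\tilde\theta$ is never observed.

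### 4.2 Coverage and length

**Theorem 4.2.** *Consider either design setting. For every $K\ge1$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1-\alpha)$ there are a constant $k$ and a choice of tuning parameters with the following property. If $p\ge\exp_k(\gamma)$, then for every $P\in\mathcal P_K$, all preliminary intervals, and every $\mathcal S$ with $|\mathcal S|\ge\varepsilon p$,*

$$P\big\{NC(\hat\chi)\le\alpha+\varepsilon\ \text{ and }\ \hat\chi\le\chi^*+\varepsilon\big\}\ge1-\varepsilon. \tag{7}$$

Average coverage in the sense of AKP is therefore at least $1-\alpha-2\varepsilon$. The length bound is informative when $p$ is at least of order $n$, so that $p^{-1/2}$ is the natural scale of the estimation errors.

The preliminary intervals may be Bayesian credible intervals under an elaborate working model. If they already cover a fraction $1-\alpha$ of the coefficients, then $\chi^*\le0$, and calibration lengthens them by at most $2\varepsilon/\sqrt p$. If they do not, calibration repairs them.

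### 4.3 Necessity of the dimension condition

**Theorem 4.3.** *Consider logit or median regression with a known design. There is an absolute constant $K_0$ such that, for every $k\ge1$ and $\beta\in(0,1/2)$, there is $t_0>0$ with the following property. If $p\to\infty$ and $p/n\ge\log_kp$, then for large $p$ there are priors $\Pi_+$ and $\Pi_-$ on $\mathcal P_{K_0}$ such that:*

1. *the joint laws of $P_X$ and the $n$ observations under the two priors have total variation distance $o(1)$;*
2. *under $\Pi_\pm$, all but $\beta p$ coefficients satisfy $|\sqrt p\,\theta_j\mp t_0|\le\beta t_0$.*

The data thus cannot tell whether nearly all coefficients are positive or nearly all are negative.

The proof embeds a multilayer network in the first-order conditions of a misspecified regression. If the data reveal a fraction $\delta$ of one layer, they effectively reveal only a fraction $e^{-c/\delta}$ of the next. After $k+1$ layers they reveal nothing, although the last layer determines most of $\theta$.

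Call calibration *feasible* along a sequence $p=p_n\to\infty$ if some rule $\hat\chi$, using $m=o(n)$ held-out observations, has the following property. For every $K$ and $\varepsilon$, the probability in (7) tends to one uniformly over $\mathcal P_K$, the preliminary intervals, and sets with $|\mathcal S|\ge\varepsilon p$. The rule may not depend on $K$ or $\varepsilon$.

**Corollary 4.4.** *In both design settings, calibration is feasible under (1). For logit and median regression with a known design, it is feasible only under (1).*

*Proof.* Assume (1), fix a large integer $j$, and take $K=j$, $\varepsilon=1/j$ and $m=\lceil n/j\rceil$. With $k$ from Theorem 4.2, eventually $\gamma\le j\log_{k+1}p\le\log_kp$, so (7) holds. Now let $j\to\infty$ slowly enough.

If (1) fails, Theorem 4.3 applies along a subsequence. Take $\beta<\min\{\alpha,1-\alpha\}$, report all coefficients, and use the constant estimate $\hat\theta_j=t_0/\sqrt p$. Under $\Pi_+$ we have $\chi^*\le\beta t_0$. Under $\Pi_-$ we have $NC(\chi)\ge1-\beta>\alpha$ for all $\chi<(2-\beta)t_0$. A feasible rule would therefore distinguish the two priors. ∎

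Since $\beta$ is arbitrary, a valid rule cannot even stay within a constant factor of the oracle when (1) fails.

It also follows that the height $k$ in Theorem 4.1 cannot be bounded independently of $\varepsilon$ in the known design setting. Otherwise the proof of Theorem 4.2 would distinguish the priors at $p/n=\log_{k+2}p$.

## 5 Comparison with other approaches

### 5.1 Inference on regression coefficients

Debiased lasso intervals (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) cover each coefficient, but require sparsity. Without sparsity, the theory for $p\asymp n$ mostly uses Gaussian covariates or covariates with independent components. When $p>n$ it usually also uses a known covariance (Sur and Candès, 2019; Bellec and Zhang, 2023; Bellec, 2025; Chen, Liu and Mukherjee, 2024). Some of these guarantees are averages over coordinates. A recent preprint, arXiv:2612.26386, treats coordinatewise functionals of the coefficients when the covariance has a Haar-distributed eigenbasis.

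These methods have much better rates than ours within their models. Theorem 4.2 applies to arbitrary estimators and misspecified models, and it needs at most $2+\delta$ moments of the covariates. We know of no earlier consistent calibration at this level of generality.

With a fixed number of periods, the distribution of effects in a binary panel is generally not point identified (see Honoré and Tamer, 2006). Our sampling scheme makes the number of observations per unit random, and the rare units with many observations supply the missing information.

### 5.2 Related techniques

Adjusting preliminary intervals on a held-out sample follows conformalized quantile regression (Romano, Patterson and Candès, 2019), where the targets are observed. The kernel $\kappa_\tau$ is the deconvolution kernel of Stefanski and Carroll (1990). Step 2 uses Gaussian data splitting (see Rasines and Young, 2023).

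Lemma 2.1 is in the spirit of the kernels that transform one statistical model into another in Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2024). Sample amplification (Axelrod, Garg, Sharan and Valiant, 2020) simulates a larger sample, whereas we simulate only a noisy statistic of one. The lower bound uses band-limited perturbations, a standard device in deconvolution, and Gaussian conditioning as in Bolthausen (2014).

### 5.3 What remains open

We do not treat unknown designs that have only two moments. Necessity of (1) is proved only for the known design class, and the proof uses misspecification. Light-tailed covariates or a correct model may allow larger $p$.

## 6 Extensions

### 6.1 Least squares

Suppose $Y=X'\theta+e$, with $E[Xe]=0$ and $E[|e|^3\mid X]\le K$. Assume that $\Sigma\preceq KI$, that $\theta$ lies in the range of $\Sigma$ with $\|\theta\|\le K$, and that (4) holds with $c_1=1/K$. In the unknown design setting, keep the moment condition on $X$. Then Theorems 4.1 and 4.2 continue to hold.

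To see this, let $R_h$ be the Huber risk, whose score is $s-y$ clipped at $\pm h$. Its gradient is $K$-Lipschitz, and $\|\nabla R_h(\theta)\|\le K/\sqrt h$. For large $h$, the conditional mean score has slope at least $1/2$ within distance 1 of $X'\theta$. The argument of Remark 3.1 gives, for some $c_2>0$ depending only on $K$,

$$R_h(b)-R_h(\theta)\ge c_2\,d(b,\theta)^2-Kh^{-1/2}\|b-\theta\|.$$

Take $L$ gradient steps of size $1/K$ from zero. The result $b^\circ_L$ satisfies $R_h(b_L^\circ)-R_h(\theta)\le K^3/(2L)$. Since each step is nonexpansive, $\|b^\circ_L-\theta\|\le K+L/\sqrt h$. Setting $h=L^2$ gives $d(b^\circ_L,\theta)^2=O(1/L)$. Now apply Proposition A.2 to the score divided by $h$, with step size $h/K$.

### 6.2 Full-sample estimators

Let $\hat\theta$ be calibrated as above, and let $\check\theta$ be any estimator that uses all the data. Put $\chi_0=\|\check\theta-\hat\theta\|/\varepsilon$. At most $\varepsilon^2p\le\varepsilon|\mathcal S|$ coordinates of the two estimators differ by more than $\chi_0/\sqrt p$. On the event in (7), the intervals $\check\theta_j\pm(\hat\chi+\chi_0)/\sqrt p$ therefore miss a fraction at most $\alpha+2\varepsilon$. The correction is observable, and it is small for estimators that are stable under deletion of the held-out sample.

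## Appendix A. Proofs of the positive results

### A.1 Proof of Lemma 2.1

The function $r_a$ integrates to one, so we need only show that it is nonnegative. Write $\nu_a*\phi_c=f+aD$, where

$$f=\nu_0*\phi_c,\qquad D(w)=\{\phi_c(w-2)-\phi_c(w+2)\}/4 .$$

For $Z\sim\nu_0$, symmetry gives

$$f(w)/\phi_c(w)=E\big[\cosh(Zw/c^2)\,e^{-Z^2/(2c^2)}\big]\ge1-5/(4c^2)\ge1-\rho/2 .$$

Hence $f-(1-\rho)\phi_c\ge\rho f/2$. If $c_0\ge16$, then $\rho/(2B)\ge2c^{-1/2}$, so it suffices to prove $|D|\le2c^{-1/2}f$.

For $|w|\le c^{3/2}$, we have $|D|\le f\tanh(2|w|/c^2)\le2c^{-1/2}f$.

For $|w|>c^{3/2}$, we have $|D|\le e^{-w^2/(8c^2)}\le\exp(-|w|^{2/3}/8)$. In the same range, $f(w)\ge\frac38(1+2|w|)^{-4}$ and $c^{-1/2}\ge|w|^{-1/3}$. The claim follows when $c_0$ is large enough. ∎

### A.2 Retention indicators

**Lemma A.1.** *Let $X_1,\dots,X_N$ be independent draws from $P_X$, where $N=Mp$ for a fixed integer $M\ge2$, and let $\beta\in(0,1)$. There are indicators $T_i=T_i(X_1,\dots,X_i)$ with $P(T_i=0\mid X_1,\dots,X_{i-1})\le\beta$, and constants $\Lambda,C$ depending only on $K,\beta,M$, such that:*

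1. *with a known design, (6) always holds;*
2. *with an unknown design, $T_i$ depends only on $X_i$, and (6) holds with probability at least $1-C/p$.*

In either setting, the researcher can therefore compute the set $O$.

*Proof of part 1.* We use the barrier method of Batson, Spielman and Srivastava (2012). Put

$$\delta=2K/\beta,\qquad A_i=\sum_{j\le i}T_jX_jX_j',\qquad\Phi_i=\operatorname{tr}\{\delta(p+i)I-A_i\}^{-1}.$$

We maintain $A_i\prec\delta(p+i)I$ and $\Phi_i\le\Phi_0=1/\delta$. Let $Q=\{\delta(p+i)I-A_{i-1}\}^{-1}$. Diagonalizing $A_{i-1}$ shows that $\operatorname{tr}Q+\delta\operatorname{tr}Q^2\le\Phi_{i-1}$. Set $T_i=1$ exactly when

$$X_i'QX_i+\frac{X_i'Q^2X_i}{\delta\operatorname{tr}Q^2}\le1 .$$

The left side has conditional mean at most $2K/\delta=\beta$, so Markov's inequality bounds the rejection probability.

If $T_i=0$, then $\Phi_i=\operatorname{tr}Q\le\Phi_{i-1}$. If $T_i=1$, then $X_i'QX_i<1$, so positive definiteness is preserved. The Sherman–Morrison formula gives

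$$\Phi_i=\operatorname{tr}Q+\frac{X_i'Q^2X_i}{1-X_i'QX_i}\le\operatorname{tr}Q+\delta\operatorname{tr}Q^2\le\Phi_{i-1}.$$

Thus (6) holds with $\Lambda=2\delta$.

*Proof of part 2.* Set $T_i=1\{\|X_i\|^2\le Kp/\beta\}$. We use the following consequence of the main theorem of Tikhomirov (2018). Let $Z_1,\dots,Z_N\in\mathbb R^p$ be i.i.d., centered and isotropic, with $N\ge2p$ and $\sup_{\|v\|=1}E|Z_1'v|^q\le B$ for some $q>2$. Then, with probability at least $1-1/p$,

$$\Big\|N^{-1}\sum_iZ_iZ_i'\Big\|\le C_{q,B}\Big(1+N^{-1}\max_i\|Z_i\|^2\Big).$$

Apply this to $Z_i=(\epsilon_iT_iX_i+G_i)/\sqrt K$, with independent random signs $\epsilon_i$ and $G_i\sim N(0,KI-E[T_iX_iX_i'])$. Outside an event of probability exponentially small in $p$, the matrix with rows $G_i'$ has operator norm $O(\sqrt p)$, and then $\max_i\|Z_i\|^2=O(p)$. The triangle inequality for operator norms gives (6). ∎

### A.3 Simulating gradient descent

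Under parts 1 and 2 of Assumption 3.1, the gradient $\nabla R(b)=E[X\psi(Y,X'b)]$ is $K^2$-Lipschitz. Define the population iterates by $b_0^\circ=0$ and $b^\circ_{l+1}=b^\circ_l-\eta\nabla R(b^\circ_l)$.

**Proposition A.2.** *Fix $K,L,\eta$ and $\varepsilon$. Without using part 3 of Assumption 3.1, the conclusion of Theorem 4.1 holds with $E\|\tilde\theta-b^\circ_L\|\le\varepsilon$ in place of $E\,d(\tilde\theta,\theta)\le\varepsilon$.*

*Proof.* The number of observations requested is binomial with mean at most $m/2$. It exceeds $m$ with probability at most $e^{-m/6}$. At this cost in total variation, we may assume that the supply is unlimited.

For the analysis, complete the rows with $I_i=0$ by unobserved draws. The pairs $W_i=(X_i,Y_i)$, $i\le N$, are then i.i.d. from $P$ and independent of $(I_i)$.

*The virtual algorithm.* Given $b$ and a batch $(W_i)$, put

$$\mu_i=\int\psi(Y_i,X_i'b-x)\kappa(x)\,dx\in[-1,1].$$

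Draw $z_i\sim\nu_{\mu_i}$ independently, and set

$$b^+=b-\frac\eta N\sum_{i\le N}T_iX_iz_i .$$

Let $b_0=0,b_1,\dots,b_L$ be the Markov chain obtained with independent batches, and define $\tilde\theta=b_L$.

*One round is exact.* Suppose that the input to a round is $V\sim N(\sqrt p\,b,\sigma^2I)$. Condition on a batch $(W_i)$ that satisfies (6). We claim that the output is distributed as $\sqrt p\,b^++\sigma_+G$, where $\sigma_+$ is the updated value and $G$ is independent of $b^+$.

First condition also on $(I_i)$. By (6), the covariance matrices in steps 2 and 4 are positive semidefinite. The vectors $V^+$ and $V^-$ are independent $N(\sqrt p\,b,2\sigma^2I)$. Hence the $s_i$, $i\in O$, are independent $N(X_i'b,\tau^2)$ and independent of $V^-$.

By (5), $E\hat\mu_i=\mu_i$ and $|\hat\mu_i|\le\|\kappa_\tau\|_1$. Lemma 2.1 shows that step 3 is well defined. Because $r_a$ is affine in $a$, the $w_i$, $i\in O$, are independent with densities $r_{\mu_i}$.

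For rows with $T_i=1$ and $I_i=0$, introduce independent $w_i\sim\phi_c$. Splitting the Gaussian vector $\Xi$ gives

$$\sum_{i\in O}X_iw_i+c\,\Xi\ \overset{d}{=}\ \sum_{i\le N}T_iX_iw_i+c\,\Xi_0,\qquad\Xi_0\sim N\Big(0,\ \Lambda NI-\sum_{i\le N}T_iX_iX_i'\Big).$$

The law of $\Xi_0$ does not involve $(I_i)$, and neither do the $T_i$.

Now average over $(I_i)$. By (3), the retained $w_i$ are independent with densities $\nu_{\mu_i}*\phi_c$. We may therefore write $w_i=z_i+cG_i$ with independent standard normal $G_i$. The last display becomes $\sum_iT_iX_iz_i$ plus independent $N(0,c^2\Lambda NI)$ noise. Substituting in step 4 proves the claim.

Markov kernels do not increase total variation distance. Induction over the rounds shows that the final $V$ is within $L\cdot P\{(6)\text{ fails}\}$ of $\sqrt p\,b_L+\sigma G$. Lemma A.1 bounds this probability.

*The virtual algorithm is accurate.* Fix $b$, and let $E_{i-1}$ denote expectation given $(W_j,z_j)_{j<i}$. Part 2 of Assumption 3.1 gives $|E[\mu_i\mid X_i]-\bar\psi(X_i,X_i'b)|\le K\zeta$. Testing against unit vectors and using Cauchy–Schwarz,

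$$\|E_{i-1}[T_iX_iz_i]-\nabla R(b)\|\le\sqrt K\,(K\zeta+\sqrt\beta).$$

The martingale differences $T_iX_iz_i-E_{i-1}[T_iX_iz_i]$ have mean squared norm at most $5Kp/2$. With $N=Mp$, it follows that

$$E\|b_{l+1}-b^\circ_{l+1}\|\le(1+\eta K^2)\,E\|b_l-b^\circ_l\|+\eta\sqrt K\Big(K\zeta+\sqrt\beta+\sqrt{5/(2M)}\Big).$$

Choose $\zeta$, $\beta$ and $1/M$ small, depending only on $K,L,\eta,\varepsilon$. Then $E\|b_L-b_L^\circ\|\le\varepsilon$.

*The noise level.* We have $1/\rho\le2LM\gamma$. By (5), each round satisfies $\gamma+\sigma_+^2\le\exp\{C(\gamma+\sigma^2)\}$. For some $j$ depending only on $C$, we have $e^{Cx}\le\exp_j(x)$ for all $x\ge1$. Hence the final $\sigma$ is at most $\exp_{jL}(\gamma)$. ∎

*Proof of Theorem 4.1.* Take $\eta=K^{-2}$. The standard bound for gradient descent on a smooth convex function gives

$$R(b_L^\circ)-R(\theta)\le K^2\|\theta\|^2/(2L).$$

The iterates lie in the range of $\Sigma$, so $d(b^\circ_L,\theta)^2\le K^5/(2L)$. Choose $L$ to make this at most $\varepsilon^2/4$, and apply Proposition A.2 with tolerance $\varepsilon/2$. ∎

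### A.4 Proof of Theorem 4.2

Condition on the preliminary intervals and on $\mathcal S$. Apply Theorem 4.1 with tolerance $\varepsilon^4/128$, and suppose first that $V=\sqrt p\,\tilde\theta+\sigma G$ exactly. By (5),

$$\overline{NC}(\chi):=E[\widehat{NC}(\chi)\mid\tilde\theta]=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\int1\{\Delta_j(\sqrt p\,\tilde\theta_j-x)>\chi\}\,\kappa(x)\,dx .$$

For any independent real random variables $U_j$, symmetrization and Doob's inequality give

$$E\sup_\chi\Big|\sum_{j\in\mathcal S}\big(1\{U_j>\chi\}-P(U_j>\chi)\big)\Big|\le4\sqrt{|\mathcal S|}.$$

Apply this to $U_j=\Delta_j(V_j-x)$, given $\tilde\theta$, and integrate against $|\kappa_\sigma(x)|$. This yields

$$E\sup_\chi|\widehat{NC}(\chi)-\overline{NC}(\chi)|\le4\|\kappa_\sigma\|_1/\sqrt{\varepsilon p}.$$

By (5) and the bound on $\sigma$, the right side is at most $\varepsilon^2/16$ when $p\ge\exp_k(\gamma)$ and $k$ is large enough. The supremum is then at most $\varepsilon/4$ with probability at least $1-\varepsilon/4$.

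Also with probability at least $1-\varepsilon/4$, we have $d(\tilde\theta,\theta)\le\varepsilon^3/32$. In that case, at most a fraction $\varepsilon/8$ of $\mathcal S$ has $\sqrt p\,|\tilde\theta_j-\theta_j|>\varepsilon/4$. The kernel $\kappa$ puts mass at most $\varepsilon/8$ on $|x|>\varepsilon/4$. Since each $\Delta_j$ is 1-Lipschitz, the two events together imply

$$NC(\chi+\varepsilon/2)-\varepsilon/2\le\widehat{NC}(\chi)\le NC(\chi-\varepsilon/2)+\varepsilon/2\quad\text{for all }\chi .$$

The right inequality at $\chi^*+\varepsilon/2$ gives $\hat\chi\le\chi^*+\varepsilon$. The left inequality at $\hat\chi-\varepsilon/2$ gives $NC(\hat\chi)\le\alpha+\varepsilon$.

Finally, $p\ge\exp_k(\gamma)$ forces both $p$ and $m\ge p/\log p$ to be large. Increasing $k$ makes the total variation error at most $\varepsilon/2$. ∎

## Appendix B. Proof of Theorem 4.3

Notation introduced in this appendix is local to it. Set $L=k+1$ and $q=\lfloor\beta p/(2L+2)\rfloor$. For a vector $x$, write $\|x\|_*$ for the root mean square of its entries.

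### B.1 A density that hides a sign

Let $f_0(x)=(\sin x/x)^4$, and let $g$ be the probability density proportional to

$$2f_0(bu)+f_0(bu-\pi/2)+f_0(bu+\pi/2),$$

with $b>0$ chosen so that the variance is one. Put $\Omega=4b$.

The density $g$ is even. Its Fourier transform $\hat g$ is a nonnegative spline times a factor $2+2\cos(\cdot)$, so it is nonnegative, and it is supported in $[-\Omega,\Omega]$. Since $\sin^4+\cos^4\ge1/2$, the density is bounded below by a constant times $(1+|u|)^{-4}$. Its entire extension therefore satisfies

$$|g(u+iv)|\le Ce^{\Omega|v|}g(u).$$

For $z=\pm1$, let $g_z(u)=g(u)(1+z\sin2\Omega u)$. This is a density under which $u^2$ has the same law as under $g$.

**Lemma B.1.** *For all $\sigma>0$, $\;g_z*\phi_\sigma\ge(1-Ce^{-\Omega^2\sigma^2/2})\,g*\phi_\sigma$.*

*Proof.* In $\int g(u)e^{2i\Omega u}\phi_\sigma(y-u)\,du$, shift the contour to $\mathbb R+iv$ with $v>0$. The modulus is at most $Ce^{-\Omega v+v^2/(2\sigma^2)}(g*\phi_\sigma)(y)$. Take $v=\Omega\sigma^2$. ∎

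### B.2 A network that recovers the sign

Let $A_1,\dots,A_L$ be independent $q\times q$ matrices with i.i.d. $N(0,1/q)$ entries. For $s=\pm1$, set $z^L=(s,\dots,s)$. For $l=L,\dots,1$, generate

$$u^l_i\sim g_{z^l_i}\ \text{independently},\qquad w^{l-1}=A_l'u^l+N(0,I_q),\qquad z^{l-1}=\operatorname{sign}(w^{l-1}).$$

Let $h(x)=2\tanh(x/2)=4F(x)-2$. Going back up the layers, define $x^0=z^0$ and $x^l=h(A_lx^{l-1})$ coordinatewise.

**Lemma B.2.** *There is $\mu>0$, depending only on $L$, such that $q^{-1}\sum_ix^L_i\to s\mu$ in probability.*

*Proof.* We show by induction that, for $l<L$, both $(w^l)'x^l/q$ and $\|x^l\|_*$ converge in probability to constants not depending on $s$, and that the first limit is positive.

Given $u^{l+1}$, the entries of $w^l$ are i.i.d. $N(0,1+\|u^{l+1}\|_*^2)$, and $\|u^{l+1}\|_*^2\to1$. For $l=0$, the limits are therefore $E|W|$ and 1, where $W\sim N(0,2)$.

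For the induction step, write $u=u^l$, $w=w^{l-1}$, $x=x^{l-1}$ and $v=\|u\|_*^2$. The vector $x$ depends on $A_l$ only through $w$. Conditional on $u,w,x$ and all higher layers,

$$A_lx\sim N\left(\frac{w'x}{q(1+v)}\,u,\ \ \|x\|_*^2\Big(I-\frac{uu'}{q(1+v)}\Big)\right).$$

The covariance is a rank-one modification of $\|x\|_*^2I$. By the induction hypothesis, there are constants $a>0$ and $\varsigma$, and a standard normal vector $G$ independent of the conditioning variables, such that

$$\|A_lx-au-\varsigma G\|_*\to0\quad\text{in probability}.$$

Let $Z\sim N(0,1)$ and define

$$J=\int g(u)\sin(2\Omega u)\,Eh(au+\varsigma Z)\,du .$$

The function $h$ is odd, bounded and Lipschitz. By the law of large numbers, for $l<L$ the norm $\|x^l\|_*$ converges and $(w^l)'x^l/q\to J\,E|W|$. For $l=L$, the mean of $x^L$ converges to $sJ$.

It remains to show that $J>0$. The identity $h(x)=4\int_0^\infty\sin(tx)/\sinh(\pi t)\,dt$ gives

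$$J=2\int_0^\infty\frac{e^{-\varsigma^2t^2/2}}{\sinh\pi t}\big\{\hat g(2\Omega-at)-\hat g(2\Omega+at)\big\}\,dt .$$

The second term in braces vanishes. The first is nonnegative, and it is positive near $t=2\Omega/a$. ∎

### B.3 A regression that computes the network

Split the $p$ coefficients into blocks $0,\dots,L$ of size $q_l=q$, and a last block of size $q_{L+1}=p-(L+1)q$. Let $H_l=A_l$ for $1\le l\le L$. Let $H_{L+1}$ map $x\in\mathbb R^q$ to the vector in $\mathbb R^{q_{L+1}}$ whose entries all equal the mean of $x$. Put $x^{L+1}=h(H_{L+1}x^L)$.

With probability tending to one, every $H_l$ has operator norm at most 3 with respect to $\|\cdot\|_*$. We work on this event.

For small $\epsilon>0$, set $a_0=\epsilon$, $a_{l+1}=\epsilon a_l^2$ and $a_*=1-\sum_{l=0}^{L+1}a_l$. The covariate vector is generated as follows.

- With probability $a_*$, $X\sim N(0,I_p)$.
- With probability $a_l$, $X$ is of type $l$. Choose $i$ uniformly from $\{1,\dots,q_l\}$. Block $l$ of $X$ is $\sqrt{q_l}\,e_i$. If $l\ge1$, block $l-1$ is $-\sqrt{q_{l-1}}\,H_l'e_i/a_{l-1}$. All other blocks are zero.

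Except for type 0, the outcome is Bernoulli$(1/2)$ in the logit case and standard logistic in the median case. In both cases $\bar\psi(X,t)=h(t)/4$.

For type 0 and index $i$, the outcome is Bernoulli$(1/2+z_i^0/4)$ in the logit case, and logistic with location $z_i^0\log3$ in the median case. In both cases $\bar\psi(X,0)=-z^0_i/4$.

*Membership in $\mathcal P_{K_0}$.* Every $\bar\psi(x,\cdot)$ is $1/4$-Lipschitz. For unit $v$ and small $\epsilon$,

$$E(X'v)^2\le1+\sum_{l\ge1}a_l(1+3/a_{l-1})^2\le1+16(L+1)\epsilon\le2 .$$

The Gaussian rows make $R$ strongly convex on the ball of radius 2, with an absolute constant $c$. Since $\|\nabla R(0)\|=\epsilon/4$, there is a unique minimizer, and it satisfies $\|\theta\|=O(\epsilon)$. By convexity,

$$R(b)-R(\theta)\ge\tfrac c2\min\{1,\|b-\theta\|^2\}\ge\tfrac c2\,d(b,\theta)^2 .$$

Assumption 3.1 therefore holds with an absolute constant $K_0$.

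*The minimizer.* Write block $l$ of $\theta$ as $a_ly^l/\sqrt{q_l}$. Let $\psi^l\in\mathbb R^{q_l}$ collect the values $\bar\psi(X,X'\theta)$ over the rows of type $l$. Three kinds of rows contribute to block $l$ of $\nabla R(\theta)$.

- By Stein's identity, the Gaussian rows contribute $a_*\lambda\,a_ly^l/\sqrt{q_l}$, where $\lambda=EF'(\|\theta\|Z)$ and $Z\sim N(0,1)$.
- Rows of type $l$ contribute $a_l\psi^l/\sqrt{q_l}$.
- Rows of type $l+1$, if any, contribute a vector of norm at most $3a_{l+1}/a_l=3\epsilon a_l$.

Hence $\|a_*\lambda y^l+\psi^l\|_*\le3\epsilon$, where $a_*\lambda=1/4+O(\epsilon)$. In particular, $\|y^l\|_*=O(1)$. Moreover, $\|\psi^0+z^0/4\|_*=O(\epsilon)$, and $\psi^l=h(a_ly^l-H_ly^{l-1})/4$ for $l\ge1$. Therefore

$$\|y^0-z^0\|_*=O(\epsilon),\qquad\|y^l-h(H_ly^{l-1})\|_*=O(\epsilon).$$

By induction, $\|y^{L+1}-x^{L+1}\|_*\le C_L\epsilon$.

By Lemma B.2, the common entry of $x^{L+1}$ converges to $s\,h(\mu)$, where $\mu$ does not depend on $\epsilon$. Also $q_{L+1}/p\to1-\beta/2$. Put

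$$t_0=a_{L+1}\,h(\mu)\,(1-\beta/2)^{-1/2}.$$

Fix $\epsilon$ small enough, depending only on $L$ and $\beta$. By Chebyshev's inequality, with probability tending to one, at most $\beta p/2$ coordinates of the last block violate $|\sqrt p\,\theta_j-st_0|\le\beta t_0$. The other blocks contain at most $\beta p/2$ coordinates.

Let $\Pi_s$ be the law of $P$ conditioned on these events. This proves part 2 of the theorem. The conditioning changes total variation distances by $o(1)$, so we ignore it below.

### B.4 The data do not reveal the sign

The distribution $P_X$ depends only on $A_1,\dots,A_L$, which we reveal. Given these matrices, the sample uses only the entries of $z^0$ in the set $S_0$ of indices drawn in rows of type 0. This set is independent of the construction in Section B.2, and $|S_0|\le n$.

Let $\delta_l=(\log_{L-l}p)^{-2}$, with $\log_0p=p$. Since $n\le p/\log_kp$, we have $|S_0|\le\delta_0q$ for large $p$. For $l\ge1$, let $S_l$ be an independent random subset of $\{1,\dots,q\}$ that contains each index independently with probability $\delta_l/2$.

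**Lemma B.3.** *Given $A_l$ and $S_{l-1}$, the vector $z^{l-1}_{S_{l-1}}$ can be generated using only $S_l$ and $z^l_{S_l}$. The total variation error is bounded uniformly in $z^l$ by a function of $(A_l,S_{l-1})$ whose expectation is $o(1)$.*

*Proof.* Put $S=S_{l-1}$, $\delta=\delta_{l-1}$, $\delta'=\delta_l/2$ and $\sigma^2=1/(13\delta)$. With $x=\log_{L-l+1}p\to\infty$, we have $\sigma^2=x^2/13$ and $\delta'=e^{-2x}/2$. By Lemma B.1, for large $p$ there are probability densities $r_\pm$ such that

$$g_z*\phi_\sigma=(1-\delta')\,g*\phi_\sigma+\delta'\,r_z . \tag{8}$$

Let $v_i$ be row $i$ of $A_l$, restricted to the columns in $S$. Then

$$w^{l-1}_S=\sum_{i\le q}v_iu^l_i+N(0,\Gamma),\qquad\Gamma=I .$$

We generate the summands in order and draw the Gaussian term last. At step $i$, if $\Gamma\succeq\sigma^2v_iv_i'$, proceed as follows.

- If $i\notin S_l$, replace $u^l_i$ by a draw from $g$, and leave $\Gamma$ unchanged.
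- If $i\in S_l$, replace $u^l_i$ by a draw from $r_{z^l_i}$, and subtract $\sigma^2v_iv_i'$ from $\Gamma$.

If $\Gamma\not\succeq\sigma^2v_iv_i'$, declare failure and use the true laws $g_{z^l_j}$ for all remaining summands.

Each step preserves the law of the total. Conditional on the earlier steps, the Gaussian term splits as $\sigma v_iZ+N(0,\Gamma-\sigma^2v_iv_i')$ with $Z\sim N(0,1)$. The variable $u^l_i+\sigma Z$ has density (8). In the first component of that mixture, the Gaussian factor can be merged back into the remaining noise.

Unless failure occurs, the procedure reads only $z^l_{S_l}$. Failure is impossible if

$$\sigma^2\Big(\|(A_l)_{S_l\times S}\|^2+\max_i\|v_i\|^2\Big)\le1 .$$

With probability tending to one, both $S$ and $S_l$ have at most $\delta q$ elements, and both are independent of $A_l$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. Since $\delta q\ge q/\log^2p$, this bound and a union bound give

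$$\|(A_l)_{S_l\times S}\|\le3\sqrt\delta,\qquad\max_i\|v_i\|\le2\sqrt\delta$$

with probability tending to one. These inequalities exclude failure, because $13\delta\sigma^2=1$. Taking signs completes the proof. ∎

Apply Lemma B.3 for $l=1,\dots,L$ in turn. Up to total variation $o(1)$, the sample and the matrices can be generated from $S_L$, $z^L_{S_L}$, and randomness whose law does not depend on $s$. Since $\delta_L=p^{-2}$, the set $S_L$ is empty with probability tending to one. On that event, the construction does not use $s$. This proves part 1 of Theorem 4.3. ∎
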